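\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Multistability, Aging and Chaos in Gaussian Two-Strategy
Evolutionary Games in the Limit of Many Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected equilibrium counts do not say whether a typical random game has a stable equilibrium, or whether selection leads to one. We study both questions for $m$ populations with two strategies each and independent Gaussian pairwise payoffs, as $m\to\infty$. With equal interaction weights, the number of stable equilibria exceeds every fixed power of $m$ with probability tending to one. For fixed $k\ge1$, the number with $k$ mixed populations, divided by $m^{k/2}$, has an explicit lognormal limit. The replicator dynamics nevertheless stays away from all of them, when initial frequencies are independent and identically distributed and $m\to\infty$ is taken before $t\to\infty$. In this regime we prove that the dynamics ages: populations keep reversing their majority strategy, at a rate of order $1/t$. We also prove that it is chaotic: a random initial perturbation of size $\varepsilon$ becomes macroscopic at time $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ and remains so. Finally, non-convergence persists for every fixed positive strength of the total coupling between populations, however small relative to the interactions within them. We do not determine the exact aging function or the behaviour as $t\to\infty$ at fixed $m$.
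\end{abstract}

\begin{IEEEkeywords}
Evolutionary game theory, random payoffs, replicator dynamics, multistability, aging, chaos.
\end{IEEEkeywords}

\section{Introduction}

Multi-population replicator equations describe selection among groups that have different strategies and different interests~\cite{taylor,hs}. When the payoffs are unknown, it is natural to draw them at random and ask what happens in a typical game~\cite{may,gt,htg}. Most rigorous answers concern equilibria. Their value as predictions depends on whether the dynamics goes to the equilibria that have been counted.

Song, Duong and Han~\cite{sdh} examined the difference between existence and attraction in Gaussian games with two strategies per population and with interactions both within and between populations. They obtained exact equilibrium probabilities for two and three populations. In their simulations, adding the third population raises the frequency of multistability from $34.62\%$ to $41.42\%$. It also raises the frequency of having no stable equilibrium, from $0.74\%$ to $1.30\%$. For large random games, statistical physics predicts that learning is often chaotic~\cite{gf,sfg,cg}. The closest such work is by Arnoulx de Pirey and Bunin~\cite{pb}. For an equation with the same mean-field limit as our equal-weight model, they predicted aging: the state moves ever more slowly between the neighbourhoods of unstable vertices. They assume stationarity in logarithmic time, and select a stationary solution on physical grounds, as in the theory of random neural networks~\cite{scs,cs}.

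However, small simulations do not decide which of the two trends in~\cite{sdh} prevails, and to our knowledge the dynamical predictions have not been proved. Rigorous mean-field limits such as~\cite{bg} give equations on bounded time intervals, and their long-time behaviour is a separate problem. Aging has been proved for spherical spin glasses~\cite{bdg,ab}, and sensitive dependence for special classes of games, such as zero-sum games under discrete-time learning~\cite{cp}. These results do not cover replicator equations with independent payoffs.

We treat the ensemble of~\cite{sdh} as the number $m$ of populations grows. Equilibria are counted by a moment method combined with a martingale argument. The dynamics is analysed through its mean-field limit, with estimates that are uniform in time and assume no stationarity. The contributions are as follows.
\begin{enumerate}
\item With equal weights, multistability has probability tending to one. A single lognormal variable governs the numbers of stable equilibria on faces of every fixed positive dimension (Theorem~\ref{thm:count}).
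\item With equal weights and independent initial frequencies, the limiting dynamics ages (Theorem~\ref{thm:aging}) and depends sensitively on its initial state, with a predictability time of $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ (Theorem~\ref{thm:chaos}).
\item No fixed weight on the within-population interactions makes the limiting dynamics converge (Theorem~\ref{thm:weak}), although uncoupled populations always converge.
\end{enumerate}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:generic} treats equal weights, Section~\ref{sec:structure} treats general weights, and Section~\ref{sec:conclusion} lists open questions. Complete proofs follow in the Supplementary Material.

\section{Models and Methods}
\label{sec:model}

\subsection{General setting}
Population $i\in\{1,\dots,m\}$ uses strategies $2i-1$ and $2i$ with frequencies $x_i$ and $1-x_i$. Put $s_i=2x_i-1$, so that the sign of $s_i$ identifies the majority strategy. If $\beta_{pq}$ is the payoff to strategy $p$ against strategy $q$, population $j$ contributes
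\[
(\beta_{2i-1,2j-1}-\beta_{2i,2j-1})x_j+(\beta_{2i-1,2j}-\beta_{2i,2j})(1-x_j)=:g_{ij}s_j+h_{ij}
\]
to the payoff difference $f_i$ of population $i$. After a constant rescaling of time, the replicator equation is
\begin{equation}
\dot s_i=(1-s_i^2)f_i(s),\qquad\text{or}\qquad \dot u_i=f_i(s)\quad\text{with } s_i=\tanh u_i .
\label{eq:re}
\end{equation}
Population $i$ is \emph{mixed} if $|s_i|<1$. \emph{Stable} means locally asymptotically stable in $[-1,1]^m$. A state is a \emph{Nash equilibrium} if $s_if_i(s)=|f_i(s)|$ for all $i$. At an equilibrium, each pure coordinate $j$ gives the Jacobian an eigenvalue $-2s_jf_j(s)$, so every stable equilibrium is a Nash equilibrium.

\subsection{Random payoffs}
Under payoff sampling the $\beta_{pq}$ are independent $\mathcal N(0,1)$ variables, and hence so are the $g_{ij}$ and $h_{ij}$. We study
\begin{equation}
f_i(s)=w(a_is_i+b_i)+\frac1{\sqrt{2m}}\sum_{j=1}^m(g_{ij}s_j+h_{ij}),
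\label{eq:f}
\end{equation}
where $a_i,b_i$ are further independent $\mathcal N(0,1)$ variables and $w\ge0$ is fixed. The case $w=0$ is the \emph{generic game} of~\cite{sdh}, in a time unit that keeps selection of order one. Taking $w>0$ is equivalent in law to multiplying the within-population payoff blocks by $\sqrt{1+2mw^2}$. For large $w$ the game is a weak perturbation of an \emph{exclusive game}, in which the populations do not interact.

\subsection{Initial states and order of limits}
The initial values $u_i(0)$ are independent and identically distributed, independent of the payoffs, and have a fixed law with finite second moment. This includes a uniformly random point of the cube, and also its centre.

Write $\|s\|_m^2=m^{-1}\sum_is_i^2$. For quantities $\phi_i$ evaluated at fixed times, $\Av[\phi_i]$ denotes the limit in probability of $m^{-1}\sum_i\phi_i$ as $m\to\infty$. All such limits below exist and are deterministic (Lemma~\ref{lem:mf}). ``With high probability'' means with probability tending to one as $m\to\infty$.

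\section{Analytical results for generic games}
\label{sec:generic}

\subsection{Stable equilibria}
Let $N_k$ be the number of stable equilibria with exactly $k$ mixed populations, and let $N_{\mathrm s}=\sum_kN_k$. Put
\[
F(\rho)=1-\frac{\arccos\rho}{\pi}.
\]
Let $\rho_*\approx0.790$ be the unique fixed point of $F$ in $(0,1)$, and let $v=-\log(1-F'(\rho_*))\approx0.732$.

Let $\mathcal S_k$ be the set of $(A,z)\in\mathbb R^{k\times k}\times(-1,1)^k$ for which every eigenvalue of $\operatorname{diag}(1-z_i^2)A$ has negative real part. With $A$ a standard Gaussian matrix and $z$ independent and uniform, define
\begin{equation}
c_k=\frac{\E\bigl[|\det A|\,\one_{\mathcal S_k}(A,z)\bigr]}{k!\,\pi^{k/2}} .
\label{eq:ck}
\end{equation}
Each $c_k$ is positive because $\mathcal S_k$ is open and nonempty. For example, $c_1=1/(\pi\sqrt2)$ and $c_2=1/(8\pi)$.

\begin{theorem}[Multistability is typical]
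\label{thm:count}
Let $w=0$. As $m\to\infty$,
\[
m^{-k/2}N_k\ \longrightarrow\ c_k\,e^{\sqrt v\,Z-v/2}
\]
in distribution, jointly for any finite set of $k\ge1$, with one standard normal variable $Z$ common to all $k$. In particular, $\Pp(N_{\mathrm s}\ge m^C)\to1$ for every fixed $C$.
\end{theorem}

Thus the probability of multistability tends to one, and the increase in the probability of $N_{\mathrm s}=0$ seen in~\cite{sdh} must eventually reverse.

\textbf{Idea of proof:} We reveal the payoffs along a Brownian path. The conditional expectation of $N_0$ is a martingale, and its moments converge to those of a geometric Brownian motion. Moments do not determine a lognormal law, but they do determine the quadratic variation, which suffices. A second-moment calculation then shows that every $N_k$ is asymptotically proportional to this martingale near its terminal time. The use of stochastic calculus follows Comets and Neveu~\cite{cn}. A comparable lognormal law is known for the symmetric perceptron~\cite{als}.

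\subsection{Aging}
The next result shows that trajectories approach the vertices of the cube without settling there.

\begin{theorem}[Aging]
\label{thm:aging}
Let $w=0$. There are $c,C,t_0,\delta_0>0$, depending only on the initial law, such that the following hold for every $t\ge t_0$.
\begin{enumerate}[(1)]
\item Almost all populations are nearly pure:
\[
c/t\le\Av[1-s_i(t)^2]\le C/t .
\]
\item In a positive fraction of populations the majority strategy has the lower payoff:
\[
\Av\bigl[\one\{s_i(t)f_i(s(t))<0\}\bigr]\ge 1/160 .
\]
\item Majorities reverse on a time scale proportional to the age: for $t_0\le\ell\le\delta_0t$,
\[
c\,\ell/t\le\Av\bigl[\one\{s_i(t)s_i(t+\ell)<0\}\bigr]\le C\,\ell/t .
\]
\end{enumerate}
\end{theorem}

These are the orders of magnitude predicted in~\cite{pb}. That paper also predicts exact constants and a scaling function, which we do not establish.

\textbf{Idea of proof:} In the limit, one population is driven by a Gaussian process whose covariance is generated by its own trajectory. We reveal this process in layers. Causality forces the unrevealed variance to tend to zero. If the state were close to a best reply, an unrevealed variance $e$ in one layer would produce a variance of order $\sqrt e$ in the next, so it could not tend to zero. Hence the current payoff difference always makes a positive angle with the accumulated one. The layering is related to Bolthausen's iteration~\cite{bolt}, to the endogeny criterion of Aldous and Bandyopadhyay~\cite{aldous}, and to incremental message passing~\cite{ams}.

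\subsection{Initial-condition dependence}
Run the same game from the two initial states $u_i^\pm(0)=u_i(0)\pm\varepsilon\eta_i$, where the $\eta_i$ are standard normal and independent of each other and of everything else.

\begin{theorem}[Chaos and the predictability time]
\label{thm:chaos}
Let $w=0$. There are $c,C,\varepsilon_0>0$, depending only on the initial law, such that for every $0<\varepsilon\le\varepsilon_0$,
\begin{align*}
\Av\bigl[(s_i^+(t)-s_i^-(t))^2\bigr]&\le\varepsilon
&&\text{for all } t\le\exp\bigl(c\sqrt{\log(1/\varepsilon)}\bigr),\\
\Av\bigl[\one\{s_i^+(t)s_i^-(t)<0\}\bigr]&\ge c
&&\text{for all } t\ge\exp\bigl(C\sqrt{\log(1/\varepsilon)}\bigr).
\end{align*}
\end{theorem}

However small the initial error, the two runs eventually disagree about the majority strategy in a fixed fraction of the populations, and they do so at all later times. This sensitive dependence is what we mean by chaos. The predictability time is much longer than the time $\log(1/\varepsilon)$ associated with a positive Lyapunov exponent, and shorter than every positive power of $1/\varepsilon$.

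\textbf{Idea of proof:} The covariance of the difference between the runs satisfies an exact integral equation with a nonnegative kernel. While the difference is small, aging makes this kernel comparable to $1/(t(1+|t-t'|))$ near the diagonal. The resulting growth rate is $(\log t)/t$, which integrates to order $\log^2t$. A nonlinear version of the lower bound holds until the difference is macroscopic. The comparison of two runs comes from~\cite{scs,cs}, where a Lyapunov exponent logarithmic in the gain of a neural network is derived heuristically. Here the age plays the role of the gain.

Theorems~\ref{thm:aging} and~\ref{thm:chaos} also hold for the diversity games of~\cite{sdh}. When the law of $u_i(0)$ is symmetric, they hold for coefficient sampling and for the model of~\cite{pb}, in the corresponding time unit. All these models have the same mean-field limit (Section~\ref{sec:mf}).

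\section{Effects of interaction structure}
\label{sec:structure}
In an exclusive game each population obeys a scalar equation and converges. May's criterion~\cite{may} suggests that convergence should survive up to a positive critical coupling. For Gaussian within-population payoffs, the critical coupling is zero.

\begin{theorem}[Non-convergence at every coupling]
\label{thm:weak}
For every fixed $w\ge0$ there is $d_w>0$ with the following properties.
\begin{enumerate}[(1)]
\item For every fixed $T$, with high probability, $\|s(t)-s^*\|_m\ge d_w$ for all $t\in[0,T]$ and all Nash equilibria $s^*$.
\item There is $L$, depending on $w$ and the initial law, such that for every $t\ge1$ some $t'\in[t,Lt]$ satisfies $\Av[(s_i(t')-s_i(t))^2]\ge d_w^2$.
\end{enumerate}
The constant $d_w$ depends only on $w$. For $w\ge1$ one may take $d_w=e^{-Cw^2}$ with an absolute constant $C$.
\end{theorem}

\textbf{Idea of proof:} A population with weak self-limitation $\alpha>0$ is mixed with probability of order $\alpha$, and then has squared response $1/\alpha^2$. The mean squared response therefore diverges like $\int d\alpha/\alpha$. Averages of this kind also control the spectra of random matrices with a heterogeneous diagonal~\cite{afm}. The layering argument turns the divergence into a bound for the nonlinear dynamics.

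\section{Conclusion}
\label{sec:conclusion}
A generic Gaussian game with many populations typically has a very large number of stable equilibria. In the many-population limit, trajectories from independent initial frequencies stay away from all of them, slow down indefinitely, and amplify every initial error of the form considered here. Counts of stable equilibria therefore do not describe the outcome of selection on these time scales.

Three questions remain open. The first is convergence to the exact scaling function of~\cite{pb}. The second is whether Theorems~\ref{thm:count}--\ref{thm:chaos} have analogues for $w>0$. The third is whether, at fixed $m$, a typical trajectory is eventually captured by a stable equilibrium, and how long this takes.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

The positive constants $c,C$ may change from line to line. For a random variable, $\|\cdot\|$ is the $L^2$ norm. We use repeatedly that two centred, jointly Gaussian variables at angle $\theta$ in $L^2$ have opposite signs with probability $\theta/\pi$.

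Let $G$ be the $m\times(m+1)$ matrix with rows $(g_{i1},\dots,g_{im},m^{-1/2}\sum_jh_{ij})$. Its entries are independent $\mathcal N(0,1)$ variables. Put $\hat s=(s,\sqrt m)/\sqrt{2m}$. The last term in \eqref{eq:f} is $(G\hat s)_i$, and
\begin{equation}
\hat s\cdot\hat s'=\tfrac12\Bigl(1+\frac1m\sum_is_is_i'\Bigr).
\label{eq:gram}
\end{equation}
For two vertices this is the fraction of coordinates in which they agree.

\section{Proof of Theorem~\ref{thm:count}}

On $[0,1]$ the function $F$ is increasing and strictly convex, with $F(0)=1/2$, $F(1)=1$ and $F'(1-)=\infty$. For $\tau\in[0,1]$ let $\rho_\tau$ be the smallest root of $\rho=F(\tau\rho)$ in $[0,1]$. It is the only root if $\tau<1$. If $\tau=1$, it equals $\rho_*$ and the only other root is $1$. In all cases $\tau F'(\tau\rho_\tau)<1$. Hence
\[
V(\tau)=\bigl(1-\tau F'(\tau\rho_\tau)\bigr)^{-1}
\]
is smooth and increasing on $[0,1]$, with $V(0)=1$ and $V(1)=e^v$.

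\begin{lemma}
\label{lem:multi}
Let $\Phi$ be a continuous map of a finite-dimensional probability simplex into itself. Suppose that $\Phi$ is smooth near an interior fixed point $\nu_*$, and that $B=\mathrm{Id}-D\Phi(\nu_*)$ is invertible on the tangent space. Consider
\[
\sum_\nu\binom{m}{m\nu}\prod_\omega\Phi(\nu)_\omega^{\,m\nu_\omega},
\]
where $m\nu$ is integral. The terms with $|\nu-\nu_*|_\infty\le m^{-1/3}$ sum to $|\det B|^{-1}+o(1)$. If $\nu_*$ is the only fixed point, the other terms sum to $o(1)$.
\end{lemma}

\begin{proof}
Let $D$ be the dimension of the simplex. Near $\nu_*$ we have $|\nu-\Phi(\nu)|\ge c|\nu-\nu_*|$. By compactness this holds everywhere if the fixed point is unique. By the entropy bound for multinomial probabilities and Pinsker's inequality, each term is at most $\exp(-cm|\nu-\Phi(\nu)|^2)$. This proves the last assertion.

For the first, write $\nu=\nu_*+x/\sqrt m$. Stirling's formula bounds the term by $Cm^{-D/2}e^{-c|x|^2}$. For bounded $x$ it shows that the term is $(1+o(1))m^{-D/2}\varphi(Bx)$, where $\varphi$ is the Gaussian density in the multinomial local limit theorem at $\nu_*$. The Riemann sums converge to $\int\varphi(Bx)\,dx=|\det B|^{-1}$.
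\end{proof}

Realise $G$ as the value at time $1$ of a matrix of independent Brownian motions, with filtration $(\mathcal F_\tau)$. Set $W_m(\tau)=\E[N_0\mid\mathcal F_\tau]$. Almost surely, a vertex $s$ is stable exactly when $s=\sgn(G\hat s)$. In particular $W_m(0)=1$.

\begin{lemma}
\label{lem:logn}
For fixed $\tau<1$, $W_m(\tau)$ converges in distribution to $\exp(\sqrt{v_\tau}Z-v_\tau/2)$, where $v_\tau=\log V(\tau)$. Moreover $\E W_m(\tau)^2\to V(\tau)$.
\end{lemma}

\begin{proof}
Fix $\tau_1,\dots,\tau_n<1$, not necessarily distinct. Construct game $p$ by following the Brownian matrix until time $\tau_p$ and completing it with independent noise. Then $\E\prod_pW_m(\tau_p)$ is the expected product of the numbers of stable vertices in these games. Corresponding entries of games $p\ne q$ have correlation $\tau_{pq}=\min(\tau_p,\tau_q)$. With $\tau_{pp}=1$, the matrix $(\tau_{pq})$ is at least $(1-\max_p\tau_p)\mathrm{Id}$.

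Classify $n$-tuples of vertices by the empirical distribution $\nu$ of their coordinates on $\{\pm1\}^n$, and put $Q_{pq}(\nu)=\nu\{\omega_p=\omega_q\}$. The rows are independent, so by \eqref{eq:gram} the expectation is the sum in Lemma~\ref{lem:multi}. Here $\Phi(\nu)$ is the law of the signs of a centred Gaussian vector with covariance $(\tau_{pq}Q_{pq}(\nu))$. The matrix $Q$ is positive semidefinite with unit diagonal. By the Schur product theorem the covariance is uniformly positive definite, so $\Phi$ is smooth and takes interior values.

The map $\Phi$ depends on $\nu$ only through $Q$, and $Q_{pq}(\Phi(\nu))=F(\tau_{pq}Q_{pq}(\nu))$. It therefore has exactly one fixed point, at which $Q_{pq}=\rho_{\tau_{pq}}$ for $p\ne q$. The identity $\det(\mathrm{Id}-XY)=\det(\mathrm{Id}-YX)$ lets us compute the determinant in the coordinates $(Q_{pq})_{p<q}$, where the derivative is diagonal. Thus
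\begin{equation}
\E\prod_pW_m(\tau_p)\to\prod_{p<q}V(\tau_{pq}).
\label{eq:mom}
\end{equation}
These are the mixed moments of $\mathcal E(\tau)=\exp(\mathsf B(v_\tau)-v_\tau/2)$, where $\mathsf B$ is a Brownian motion.

Take any subsequential limit $X$ of the finite-dimensional distributions of $W_m$ on a countable dense subset of $[0,1)$ containing $0$ and the time of interest. By \eqref{eq:mom} and uniform integrability, $X$ is a nonnegative martingale with $X(0)=1$ and with the same mixed moments as $\mathcal E$. In particular $\E(X(\tau)-X(\tau'))^4\le C|\tau-\tau'|^2$, so $X$ extends to a continuous martingale. For a partition $(\tau_j)$, the second moment of
\[
\sum_j\Bigl[(X(\tau_{j+1})-X(\tau_j))^2-X(\tau_j)^2(v_{\tau_{j+1}}-v_{\tau_j})\Bigr]
\]
is the same as for $\mathcal E$, and so tends to zero with the mesh. Hence $d\langle X\rangle=X^2\,dv_\tau$.

Until $X$ hits zero, $M=\int dX/X$ has quadratic variation $v_\tau$, and $\log X=M-v_\tau/2$. Since $v_\tau$ is bounded, $M$ stays finite and $X$ never hits zero. L\'evy's characterisation now shows that $M(\tau)$ is $\mathcal N(0,v_\tau)$.
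\end{proof}

Call an equilibrium $s$ with mixed set $I$ \emph{uninvadable} if $s_jf_j(s)>0$ for all $j\notin I$. Its \emph{type} is $(g_{II},s_I)$, with $I$ listed in increasing order. Fix $k\ge1$. For a Borel set $\mathcal T\subset\mathbb R^{k\times k}\times(-1,1)^k$, let $N_{\mathcal T}$ count the uninvadable equilibria with type in $\mathcal T$. Define $c_{\mathcal T}$ by \eqref{eq:ck} with $\mathcal T$ in place of $\mathcal S_k$.

\begin{lemma}
\label{lem:second}
We have $m^{-k/2}\E N_{\mathcal T}\to c_{\mathcal T}$, and $N_k=N_{\mathcal S_k}$ almost surely. If $\mathcal T\subset\mathcal S_k$ is compact and $c_{\mathcal T}>0$, then for fixed $\tau<1$,
\[
\frac{\E N_{\mathcal T}^2}{(\E N_{\mathcal T})^2}\to V(1),\qquad
\frac{\E[N_{\mathcal T}W_m(\tau)]}{\E N_{\mathcal T}}\to V(\tau).
\]
\end{lemma}

\begin{proof}
\emph{First moment.} Fix $I$ and the pure coordinates. The candidate $s_I$ solves $g_{II}s_I+\sqrt{2m-k}\,Y_I=0$, where $Y_I$ is standard normal and independent of $g_{II}$. By a change of variables and dominated convergence, its type lies in $\mathcal T$ with probability $p_m+o(m^{-k/2})$, where
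\[
p_m=(\pi m)^{-k/2}\,\E\bigl[|\det A|\one_{\mathcal T}(A,z)\bigr].
\]
The candidate depends only on the rows in $I$. Given these rows, it is uninvadable with probability $2^{-(m-k)}$. There are $\binom mk2^{m-k}$ faces, which gives the first assertion.

The same conditioning shows that, almost surely, no $f_j(s)$ with $j\notin I$ vanishes and no type lies in a given null set. The Jacobian is block triangular, with eigenvalues $-2s_jf_j(s)$ and those of $(2m)^{-1/2}\operatorname{diag}(1-s_i^2)g_{II}$. Types with an eigenvalue on the imaginary axis form a null set. Hence $N_k=N_{\mathcal S_k}$ almost surely.

\emph{Pairs.} The diagonal contributes $\E N_{\mathcal T}=o((\E N_{\mathcal T})^2)$ to the second moment. Consider two distinct faces, with mixed sets $I,I'$ and candidates $s,s'$ whose types lie in $\mathcal T$. Put $J=I\cup I'$ and $n=m-|J|$. There are $2^n\binom nd$ choices of the pure coordinates outside $J$ with $d$ disagreements. The rows in $J$ determine both candidates. Given these rows, the other rows satisfy their conditions with probability
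\begin{equation}
2^{-n}q^{n-d}(1-q)^d,\qquad q=F(\cos\theta),
\label{eq:pair}
\end{equation}
where $\theta$ is the angle between $\hat s$ and $\hat s'$. Uniformly, $\cos\theta=1-d/n+O(1/m)$.

Compactness of $\mathcal T$ keeps mixed coordinates away from $\pm1$, so $|s-s'|^2\ge c(d+1)$. Since $\hat s,\hat s'$ have length at most one and last coordinate $1/\sqrt2$, we have $\theta\ge|s-s'|/(2\sqrt m)$. Thus $n(1-q)\ge c\sqrt{m(d+1)}$. This is at least $2d$ if $d\le c'm$ with $c'$ small, and then Chernoff's bound gives $\binom ndq^{n-d}(1-q)^d\le e^{-c\sqrt m}$.

If $d>c'm$ and $|1-d/n-\rho_*|>n^{-1/3}$, then $|q-(1-d/n)|\ge cn^{-1/3}$, and the same binomial probability is at most $e^{-cm^{1/3}}$. There are only polynomially many choices of $I$, $I'$, $d$ and the pure coordinates inside $J$. Both ranges are therefore negligible.

It remains to treat the window $|1-d/n-\rho_*|\le n^{-1/3}$. There the logarithmic derivative of \eqref{eq:pair} in $q$ is $O(n^{2/3})$. We may thus replace $q$ by $F(1-d/n)$ at relative cost $o(1)$. By Lemma~\ref{lem:multi}, the resulting binomial probabilities sum over the window to $V(1)+o(1)$.

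For $i\in J$ write
\[
\sqrt{2m}\,f_i(s)=(g_{JJ}s_J)_i+\sqrt{m+n}\,Y_i,\qquad
\sqrt{2m}\,f_i(s')=(g_{JJ}s'_J)_i+\sqrt{m+n}\,Y_i'.
\]
The pairs $(Y_i,Y_i')$ are independent of each other and of $g_{JJ}$. They are standard bivariate normal, with correlation tending to $\rho_*<1$ uniformly in the window. Fix $g_{JJ}$ and the pure coordinates inside $J$. The two type conditions confine $\sqrt{m+n}\,Y_I$ and $\sqrt{m+n}\,Y'_{I'}$ to fixed bounded sets, whose volumes are bounded in terms of $\mathcal T$. Their joint probability is therefore $O(m^{-k})$. Consequently the $O(m^{2k-1})$ overlapping pairs $(I,I')$ contribute $O(m^{k-1})$, which is negligible.

If $I$ and $I'$ are disjoint, the two type conditions are independent, and their joint probability is $(1+o(1))p_m^2$. Given $g_{JJ}$, $Y_I$ and $Y'_{I'}$, the $2k$ remaining sign conditions concern $Y'_I$ and $Y_{I'}$. They are conditionally independent, and each has probability tending to $1/2$, because $Y_I$ and $Y'_{I'}$ are $O(m^{-1/2})$. By dominated convergence this gives a factor $2^{-2k}$, which cancels the $2^{2k}$ choices of pure coordinates inside $J$. Hence $\E N_{\mathcal T}^2=(V(1)+o(1))\binom mk^2p_m^2$.

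\emph{Cross moment.} We have $\E[N_{\mathcal T}W_m(\tau)]=\E[N_{\mathcal T}N_0']$, where $N_0'$ counts the stable vertices of a game whose entries have correlation $\tau$ with those of $G$. Repeat the pair calculation with $I'=\emptyset$ and $q=F(\tau\cos\theta)$, conditioning on the $J\times J$ blocks of both games. The root $\rho_\tau$ is unique, so only the window around it contributes, and that window gives $V(\tau)$. The rows in $I$ give $(1+o(1))2^{-k}p_m$ for each of the $2^k$ choices of $s_I'$.
\end{proof}

Lemmas~\ref{lem:logn} and~\ref{lem:second} give $\E(N_{\mathcal T}/\E N_{\mathcal T}-W_m(\tau))^2\to V(1)-V(\tau)$. Exhaust $\mathcal S_k$ by compact sets, and use the first moment to bound the remainder. This yields
\[
\limsup_{m\to\infty}\E\bigl|m^{-k/2}N_k-c_kW_m(\tau)\bigr|\le c_k\sqrt{V(1)-V(\tau)} .
\]
Letting $\tau\uparrow1$ and using Lemma~\ref{lem:logn} proves the joint convergence. The limit is almost surely positive, so choosing $k>2C$ proves the last assertion of Theorem~\ref{thm:count}. \qed

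\section{The mean-field limit}
\label{sec:mf}

The following limit is of a standard kind~\cite{scs,bg}. We include a proof by Gaussian conditioning~\cite{bolt}.

\begin{lemma}
\label{lem:mf}
Run $n$ solutions of \eqref{eq:re} in the same game. Suppose that the vectors $(u_i^1(0),\dots,u_i^n(0))$ are independent and identically distributed, square integrable, and independent of the payoffs. There are real processes $u^p$, with this initial law and with $s^p=\tanh u^p$, such that
\begin{equation}
\dot u^p=f^p:=w(as^p+b)+\xi^p,\qquad
\E\,\xi^p(t)\xi^q(t')=\tfrac12\bigl(1+\E\,s^p(t)s^q(t')\bigr).
\label{eq:mf}
\end{equation}
Here $\xi$ is a continuous centred Gaussian process, $a$ and $b$ are standard normal, and $a,b,u(0),\xi$ are independent. At any finite set of times, the empirical distribution of $(u_i^p(t),f_i(s^p(t)))_{p,t}$ converges in probability, in quadratic Wasserstein distance, to the law of $(u^p(t),f^p(t))_{p,t}$.
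\end{lemma}

\begin{proof}
Fix $T$ and a step $\delta\in(0,1)$. Define an approximate solution $u^\delta$ by freezing the term $G\hat s$ on each interval $[j\delta,(j+1)\delta)$ at its value for the vector $s^\delta(j\delta)+\delta z_j$. Here $z_j$ is a fresh standard Gaussian vector for each step and each of the $n$ runs.

With high probability $\|G\|_{\mathrm{op}}\le3\sqrt m$, all velocities are bounded in $\|\cdot\|_m$, and the freezing error is $O(\delta)$. For fixed $M$, split the coordinates according to whether $|a_i|\le M$. Gronwall's inequality then gives, with high probability,
\begin{equation}
\sup_{t\le T}\|u(t)-u^\delta(t)\|_m\le C_{w,T}\,e^{wMT}\bigl(\delta+e^{-M^2/8}\bigr).
\label{eq:euler}
\end{equation}
The right side tends to zero as $\delta\to0$ and then $M\to\infty$. The errors in the velocities and in the fields $G\hat s$ tend to zero in the same way.

For fixed $\delta$, the scheme multiplies $G$ by finitely many vectors, which we treat in turn. Suppose that the empirical law of the data $(a_i,b_i,u_i(0))$, the added noises and the products found so far converges. Then the Gram matrix of the vectors used so far, together with the next one, converges. Its limit is nonsingular because of the fresh noise. Conditionally on the past, the next product is a linear combination of the earlier ones plus an independent Gaussian vector with independent coordinates. The coefficients and the variance are continuous functions of the Gram matrix. The law of large numbers completes the induction. In the limit the products are Gaussian and independent of the data, and their covariance is the limiting Gram matrix.

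By \eqref{eq:euler}, the limiting laws of $(a,b,u^\delta,\xi^\delta)$ on $\mathbb R^2\times C[0,T]^n\times L^2[0,T]^n$ are Cauchy as $\delta\to0$. Their limit is also the limit of the true empirical laws. Gaussianity, independence and the equation pass to the limit, and \eqref{eq:gram} gives the covariance. Since $\E(\xi^p(t)-\xi^p(t'))^2\le C|t-t'|^2$, there is a continuous version of $\xi$. Finally, $t\mapsto G\hat s(t)$ is Lipschitz in $\|\cdot\|_m$ with high probability, with a constant independent of $m$. Values at fixed times are therefore approximated by short time averages.
\end{proof}

For diversity games, deleting the diagonal blocks changes $f$ by $o(1)$ in $\|\cdot\|_m$, uniformly on the cube. The limit is therefore that of $w=0$. Coefficient sampling corresponds to $\hat s=(s+\one,2)/\sqrt{2m}$, and the model of~\cite{pb} to $\hat s=(s+\one,0)/\sqrt{2m}$. If the initial law is symmetric, the limiting $s$ has mean zero at every step of the induction, so the limiting Gram matrix is again given by \eqref{eq:gram}.

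From now on $u,s,f,\xi$ denote the limiting processes, unless stated otherwise. The next lemma is the main estimate for a single run.

Fix $t\ge0$ and a bounded variable $\chi=\chi(a,b,\xi(t))$. Note that $1/2\le\|\xi(t)\|^2\le1$. For $0\le e\le\|\xi(t)\|^2$, split $\xi(t)=\xi^\circ+\sqrt e\,Z$ into independent centred Gaussian parts, with $Z$ standard, and put
\[
\Psi(e)=\E\Var(\chi\mid a,b,\xi^\circ).
\]
The function $\Psi$ is nondecreasing, because a larger $e$ corresponds to conditioning on less.

\begin{lemma}
\label{lem:layers}
For every event $H$ determined by $a$, and every $0<e\le1/2$,
\[
\|\one_Hs(t)-\chi\|\ge\sqrt{\Psi(e)}-\sqrt{2e}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the covariance of $\xi$, and let $\Gamma_0=0$. Suppose that $\Gamma_n$ and $\Gamma-\Gamma_n$ are positive semidefinite. Write $\xi=\xi_n+\xi_n'$ as a sum of independent Gaussian processes with these covariances, independent of $(a,b,u(0))$. Let $\mathcal G_n=\sigma(a,b,u(0),\xi_n)$ and define
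\[
\Gamma_{n+1}(t_1,t_2)=\tfrac12\Bigl(1+\E\bigl[\E(s(t_1)\mid\mathcal G_n)\,\E(s(t_2)\mid\mathcal G_n)\bigr]\Bigr).
\]
By \eqref{eq:mf}, $\Gamma-\Gamma_{n+1}=\frac12\E\Cov(s(t_1),s(t_2)\mid\mathcal G_n)$ is positive semidefinite, so the construction continues. Put $e_n(t)=(\Gamma-\Gamma_n)(t,t)$.

Let $\tilde u$ solve the differential equation in \eqref{eq:mf} with $\xi_n'$ replaced by an independent copy $\tilde\xi_n'$. Then $e_{n+1}(t)=\frac14\E(s(t)-\tilde s(t))^2$. Gronwall's inequality gives $|u(t)-\tilde u(t)|\le e^{w|a|t}\int_0^t|\xi_n'-\tilde\xi_n'|$. Therefore
\[
e_{n+1}(t)\le t\,\E\bigl[e^{2w|a|t}\bigr]\int_0^te_n(t')\,dt' .
\]
Iterating shows that $e_n(t)\le C_t^n/n!$, which tends to zero.

The map $X\mapsto X-\E(X\mid\mathcal G_n)$ is a contraction in $L^2$, and $H\in\mathcal G_n$. Hence
\[
\sqrt{2e_{n+1}(t)}\ge\bigl\|\one_Hs(t)-\E(\one_Hs(t)\mid\mathcal G_n)\bigr\|
\ge\sqrt{\Psi(e_n(t))}-\|\one_Hs(t)-\chi\| .
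\]
If the lemma failed for some $e$, then $e_n(t)\ge e$ would imply $e_{n+1}(t)\ge e$. Since $e_0(t)\ge1/2$, this contradicts $e_n(t)\to0$.
\end{proof}

Take $H$ to be the whole space and $\chi=\sgn\xi(t)$. Then
\[
\Psi(e)=\frac2\pi\arccos\Bigl(1-\frac{e}{\|\xi(t)\|^2}\Bigr)\ge\frac2\pi\sqrt{2e}.
\]
Choosing $\sqrt{2e}=1/(2\pi)$ gives
\begin{equation}
\|s(t)-\sgn\xi(t)\|\ge\frac1{2\pi}\qquad\text{for all }t\ge0 .
\label{eq:gap}
\end{equation}

\section{Proof of Theorem~\ref{thm:aging}}

Let $w=0$ and $U(t)=\int_0^t\xi$, so that $u(t)=u(0)+U(t)$. The constants in this section depend only on an upper bound for $\E|u(0)|$. The covariance of $\xi$ takes values in $[0,1]$, and $\|U(t)\|^2=\frac12\bigl(t^2+\E(\int_0^ts)^2\bigr)$. Thus
\begin{equation}
t/\sqrt2\le\|U(t)\|\le t,\qquad\|U(t')-U(t)\|\le|t'-t| .
\label{eq:ball}
\end{equation}
Let $\theta(t,t')$ be the angle between $U(t)$ and $U(t')$, and let $\phi(t)$ be the angle between $U(t)$ and $\xi(t)$. Both lie in $[0,\pi/2]$.

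The variable $U(t)$ is Gaussian and independent of $u(0)$. So the density of $u(t)$ is at most $C/t$, and for large $t$ it is at least $c/t$ on $[-1,1]$. This proves (1). Together with $\Pp(|U(t)|\le|u(0)|)\le C/t$, it also gives
\begin{equation}
\Pp\bigl(\sgn u(t)\ne\sgn U(t)\bigr)\le C/t,\qquad\|s(t)-\sgn U(t)\|^2\le C/t .
\label{eq:sign}
\end{equation}
By \eqref{eq:gap} and \eqref{eq:sign},
\begin{equation}
\frac{\phi(t)}\pi=\frac14\|\sgn U(t)-\sgn\xi(t)\|^2\ge\frac1{16\pi^2}-\frac C{\sqrt t}.
\label{eq:phi}
\end{equation}
Since $16\pi^2<160$, another use of \eqref{eq:sign} proves (2).

We claim that, for suitable $t_0$ and $\delta_0$,
\begin{equation}
c\,\ell/t\le\theta(t,t+\ell)\le C\,\ell/t\qquad(t\ge t_0,\ 0\le\ell\le\delta_0t).
\label{eq:angle}
\end{equation}
The upper bound follows from \eqref{eq:ball}, with an absolute constant. Combined with \eqref{eq:sign}, it shows that for $t\le t'\le(1+\delta_0)t$,
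\[
\|\xi(t')-\xi(t)\|^2=\tfrac12\|s(t')-s(t)\|^2\le C(\delta_0+1/t).
\]
The component of $U(t+\ell)=U(t)+\int_t^{t+\ell}\xi$ orthogonal to $U(t)$ therefore has norm at least
\[
\ell\bigl(\|\xi(t)\|\sin\phi(t)-C\sqrt{\delta_0+1/t}\,\bigr).
\]
By \eqref{eq:phi} this is at least $c\ell$ when $\delta_0$ is small and $t_0$ is large. Dividing by $\|U(t+\ell)\|$ proves \eqref{eq:angle}.

The fraction in (3) equals $\theta(t,t+\ell)/\pi+O(1/t)$. After enlarging $t_0$, the error is absorbed for $\ell\ge t_0$. \qed

\section{Proof of Theorem~\ref{thm:chaos}}

\subsection{An integral equation}
Let $w=0$ and $\varepsilon\le1/2$. No constant below depends on $\varepsilon$. Apply Lemma~\ref{lem:mf} to the two runs, whose initial values are $u(0)\pm\varepsilon\eta$. Define
\[
\bar U(t)=\int_0^t\frac{\xi^++\xi^-}2,\qquad\bar u=u(0)+\bar U,\qquad
y(t)=\varepsilon\eta+\int_0^t\frac{\xi^+-\xi^-}2 .
\]
Then $u^\pm=\bar u\pm y$. The joint law is invariant under exchanging the runs. Hence the Gaussian processes $\xi^++\xi^-$ and $\xi^+-\xi^-$ are uncorrelated, and so independent. It follows that $y$ is a centred Gaussian process independent of $(u(0),\bar U)$. The bounds \eqref{eq:ball} hold for $\bar U$, by the same calculation with $(s^++s^-)/2$ in place of $s$.

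Put $\Lambda(t,t')=\E\,y(t)y(t')$, $\lambda(t)=\Lambda(t,t)$ and $\Delta=(s^+-s^-)/2$. By \eqref{eq:mf},
\[
\Lambda(t,t')=\varepsilon^2+\frac12\int_0^t\!\!\int_0^{t'}\E\,\Delta(t_1)\Delta(t_2)\,dt_2\,dt_1 .
\]
In particular $\lambda(t)\le1+t^2$.

Given $\bar u$, the variable $\Delta(t)$ is an odd function of $y(t)$, and so has conditional mean zero. Let $y_r=ry+\sqrt{1-r^2}\,\tilde y$, where $\tilde y$ is an independent copy of $y$. We apply, conditionally on $\bar u$, the Gaussian covariance identity
\[
\Cov\bigl(\psi_1(y(t)),\psi_2(y(t'))\bigr)=\Lambda(t,t')\int_0^1\E\,\psi_1'(y(t))\,\psi_2'(y_r(t'))\,dr .
\]
This gives
\begin{equation}
\Lambda(t,t')=\varepsilon^2+\int_0^t\!\!\int_0^{t'}K(t_1,t_2)\Lambda(t_1,t_2)\,dt_2\,dt_1,
\label{eq:volt}
\end{equation}
where, with the sum taken over all four choices of signs,
\[
K(t,t')=\frac18\sum_{\pm,\pm}\int_0^1\E\bigl[\sech^2(\bar u(t)\pm y(t))\,\sech^2(\bar u(t')\pm y_r(t'))\bigr]dr .
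\]
The kernel is symmetric and takes values in $[0,1/2]$. The Neumann series for \eqref{eq:volt} shows that $\Lambda\ge\varepsilon^2$. Hence $\Lambda$ is nondecreasing in each variable.

\subsection{Growth to macroscopic size}
For large $T$ put $B_T=1+\sqrt{\lambda(2T)}$. We first show that
\begin{equation}
K(t,t')\ge\frac c{T(B_T+|t-t'|)}\qquad(t,t'\in[T,2T]).
\label{eq:Klow}
\end{equation}
Let $X=\bar U(t)+y(t)$ and $D=\bar U(t')+y_r(t')-X$. These variables are jointly Gaussian and independent of $u(0)$. They satisfy $T/\sqrt2\le\|X\|\le CT$ and $\|D\|\le|t-t'|+2B_T\le CT$.

Choose $M$ with $\Pp(|u(0)|\le M)\ge1/2$. The event $\{|u(0)|\le M,\ |u(0)+X|\le1\}$ has probability at least $c/T$. On this event, the conditional law of $D$ given $(u(0),X)$ is Gaussian. Its mean has absolute value at most $(M+1)\|D\|/\|X\|\le C$, and its variance is at most $\|D\|^2$. The conditional expectation of $\sech^2(u(0)+X+D)$ is therefore at least $c/(1+\|D\|)$. This proves \eqref{eq:Klow}.

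For $[t,t+\ell]\subset[T,2T]$, equation \eqref{eq:volt} and monotonicity give
\[
\frac{\lambda(t+\ell)}{\lambda(t)}\ge1+\iint_{[t,t+\ell]^2}K
\ge1+\frac{c\,\ell}T\log\Bigl(1+\frac\ell{2B_T}\Bigr).
\]
Put $Q=T/B_T$. When $Q$ is large, divide $[T,2T]$ into $\lfloor\sqrt Q\rfloor$ equal intervals, for which $\ell/B_T\ge\sqrt Q$, and multiply the bounds. We obtain constants $\kappa,Q_0,t_0>0$ such that
\begin{equation}
\lambda(2T)\ge Q^\kappa\lambda(T)\qquad\text{whenever }T\ge t_0\text{ and }Q=\frac T{1+\sqrt{\lambda(2T)}}\ge Q_0 .
\label{eq:double}
\end{equation}

Fix $j_0$ with $2^{j_0-1}\ge\max(t_0,Q_0)$. Let $j_1$ be the least $j\ge j_0$ with $\lambda(2^j)>1$. For $j_0\le j<j_1-1$, \eqref{eq:double} gives $\lambda(2^{j+1})\ge2^{\kappa(j-1)}\lambda(2^j)$. Since $\lambda\ge\varepsilon^2$, it follows that $j_1\le C\sqrt{\log(1/\varepsilon)}$.

For $j\ge j_1$ put $\omega_j=2^{-j}\sqrt{\lambda(2^j)}$. At $T=2^j$ we have $Q\ge1/(4\omega_{j+1})$. Choose $\omega_*\in(0,1)$ so small that $\omega_{j+1}<\omega_*$ implies $Q\ge Q_0$ and $Q^\kappa\ge16$. Then \eqref{eq:double} yields
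\[
\omega_{j+1}\ge\min(\omega_*,2\omega_j).
\]
As $\omega_{j_1}>2^{-j_1}$, we have $\omega_j\ge\omega_*$ for all $j\ge2j_1$. By monotonicity, $\|y(t)\|\ge\omega_*t/2$ for all $t\ge4^{j_1}$.

The two runs have opposite signs exactly when $|\bar u(t)|<|y(t)|$. For these $t$ we have $\Pp(|\bar u(t)|\le Ct)\ge1/2$ and $\Pp(|y(t)|>Ct)\ge c$. Independence proves the second assertion of the theorem.

\subsection{Predictability}
Consider times $t$ with $\lambda(t)\le1$. Let $U$ and $\theta$ refer to the run $u^+$. The estimate \eqref{eq:angle} holds for this run uniformly in $\varepsilon$, and $\|U-\bar U\|\le1$ on $[0,t]$. We enlarge $t_0$ as needed.

For $0<t'\le t$ let $\bar d$ be the $L^2$ distance from $\bar U(t')$ to the line spanned by $\bar U(t)$. Thus $\bar d^{\,2}=\Var(\bar U(t')\mid\bar U(t))$. Condition on $u(0),y,\tilde y$, and use twice the bound $\sup_x\E\sech^2(x+\sigma Z)\le C/(1+\sigma)$. This gives $K(t,t')\le C/(t(1+\bar d))$.

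By \eqref{eq:ball}, the regression coefficient of $\bar U(t')$ on $\bar U(t)$ is at most $\sqrt2$ in absolute value. Replacing $\bar U$ by $U$ therefore shows that $\|U(t')\|\sin\theta(t',t)\le\bar d+3$. Hence
\begin{equation}
K(t,t')\le\frac C{t\,(1+t'\theta(t',t))}\qquad(0<t'\le t).
\label{eq:Kup}
\end{equation}

Suppose that $t_0\le T\le t/2$. Cover $[T,2T]$ by a bounded number of subintervals of length at most $\delta_0T$. On one of them, let $t^*$ minimise $\theta(\cdot,t)$. The triangle inequality for angles and \eqref{eq:angle} give $2\theta(t',t)\ge\theta(t',t^*)\ge c|t'-t^*|/T$ on that subinterval. Consequently
\begin{equation}
\int_T^{2T}K(t,t')\,dt'\le\frac{C\log t}t .
\label{eq:Kint}
\end{equation}

For the same $T$ we have $Q\ge T/2$, so \eqref{eq:double} gives $\lambda(2T)\ge4\lambda(T)$. If $2^{-j-1}t\ge t_0$ and $t'\in[2^{-j-1}t,2^{-j}t]$, it follows that
\[
\Lambda(t,t')\le\sqrt{\lambda(t)\lambda(t')}\le2^{-j}\lambda(t).
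\]
Sum \eqref{eq:Kint} over these intervals, and use \eqref{eq:Kup} on the remainder, which lies in $[0,2t_0]$. For $t\ge2t_0$ this gives
\[
\dot\lambda(t)=2\int_0^tK(t,t')\Lambda(t,t')\,dt'\le\frac{C\log t}t\,\lambda(t).
\]
For $t\le2t_0$ we have $\dot\lambda\le t\lambda$. Thus
\[
\lambda(t)\le C\varepsilon^2\exp\bigl(C\log^2(2+t)\bigr)
\]
as long as $\lambda(t)\le1$. If $c$ and $\varepsilon_0$ are small, the right side is at most $\varepsilon/4$ for $t\le\exp(c\sqrt{\log(1/\varepsilon)})$. By continuity $\lambda$ cannot reach $1$ in this range. Since $\E(s^+-s^-)^2\le4\lambda$, the first assertion follows. \qed

\section{Proof of Theorem~\ref{thm:weak}}

Let $R(t)=\E[|f(t)|-s(t)f(t)]$. We first show that $R(t)\ge r_w>0$ for all $t\ge0$, with $r_w$ depending only on $w$.

If $w=0$, then $|f|-sf=|\xi|\,|s-\sgn\xi|$. For every $\gamma>0$, \eqref{eq:gap} gives
\[
\frac1{4\pi^2}\le4\,\Pp(|\xi(t)|\le\gamma)+\frac{2R(t)}\gamma .
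\]
A small absolute value of $\gamma$ proves the claim in this case.

Let $w>0$. Put $\alpha=-wa$ and $Y=wb+\xi(t)$, so that $f(t)=Y-\alpha s(t)$. Fix $0<\gamma\le\min(1,w)$ and let $H=\{\gamma\le\alpha\le w\}$. On $H$ let $\chi$ be the point of $[-1,1]$ nearest to $Y/\alpha$, and off $H$ let $\chi=0$. On $H$,
\[
|f|-sf\ge(\chi-s)f=\alpha(\chi-s)(Y/\alpha-s)\ge\alpha(\chi-s)^2 .
\]
Therefore $R(t)\ge\gamma\|\one_Hs(t)-\chi\|^2$.

Take $e=\gamma^2/4$ and write $Y=Y^\circ+\sqrt e\,Z$. On $H$, if $|Y^\circ|\le\alpha/2$ and $|Z|\le1$, then $\chi=Y/\alpha$. So the conditional variance of $\chi$ is at least $ce/\alpha^2$ on $H\cap\{|Y^\circ|\le\alpha/2\}$.

The variable $Y^\circ$ is centred Gaussian and independent of $\alpha$, with variance between $w^2$ and $1+w^2$. Hence $\Pp(|Y^\circ|\le\alpha/2\mid\alpha)\ge c\alpha/\sqrt{1+w^2}$ on $H$. The density of $\alpha$ is at least $c/w$ on $[0,w]$. It follows that, for an absolute constant $c_*>0$,
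\[
\Psi(e)\ge\frac{c_*e}{w\sqrt{1+w^2}}\int_\gamma^w\frac{d\alpha}\alpha .
\]
Choose $\gamma=\min(1,w)\exp(-8w\sqrt{1+w^2}/c_*)$, so that $\Psi(e)\ge8e$. Lemma~\ref{lem:layers} gives $\|\one_Hs(t)-\chi\|^2\ge2e$. Thus $R(t)\ge\gamma^3/2=:r_w$. For $w\ge1$ this is at least $e^{-Cw^2}$.

\emph{Part (1).} In the finite game put $R_m(s)=m^{-1}\sum_i(|f_i(s)|-s_if_i(s))$. This function vanishes at every Nash equilibrium. With high probability $\|G\|_{\mathrm{op}}\le3\sqrt m$ and $\|a\|_m,\|b\|_m\le2$. On that event both $R_m$ and $t\mapsto s(t)$ are $C(1+w)$-Lipschitz with respect to $\|\cdot\|_m$. Lemma~\ref{lem:mf}, applied on a fine grid of times, shows that $R_m(s(t))\ge r_w/2$ throughout $[0,T]$ with high probability. The distance to every Nash equilibrium is then at least $cr_w/(1+w)$.

\emph{Part (2).} Return to the limiting process. We have $\frac d{dt}\log\cosh u=sf$ and $|u|-\log2\le\log\cosh u\le|u|$. Hence
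\[
\Bigl|\int_t^{Lt}f\Bigr|-\int_t^{Lt}sf\le2|u(t)|+\log2 .
\]
Let $d=\max_{t'\in[t,Lt]}\|s(t')-s(t)\|$. By \eqref{eq:mf}, $\E|f(t')-f(t)|\le(1+w)d$ on this interval, and $\|f\|\le1+2w$ at all times. Take expectations and divide by $(L-1)t$. For $t\ge1$ we obtain
\[
r_w\le R(t)\le C(1+w)d+\frac{2\E|u(0)|+2(1+2w)+\log2}{L-1}.
\]
For large $L$ this forces $d\ge cr_w/(1+w)$. Taking $d_w=cr_w/(1+w)$, with $c$ small enough for both parts, completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{taylor} P. D. Taylor, ``Evolutionarily stable strategies with two types of player,'' \emph{J. Appl. Probab.}, vol. 16, 1979.
\bibitem{hs} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{may} R. M. May, ``Will a large complex system be stable?'' \emph{Nature}, vol. 238, 1972.
\bibitem{gt} C. S. Gokhale and A. Traulsen, ``Evolutionary games in the multiverse,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 107, 2010.
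\bibitem{htg} T. A. Han, A. Traulsen, and C. S. Gokhale, ``On equilibrium properties of evolutionary multi-player games with random payoff matrices,'' \emph{Theor. Popul. Biol.}, vol. 81, 2012.
\bibitem{sdh} Z. Song, M. H. Duong, and T. A. Han, ``Equilibrium statistics and stability in random two-population and three-population evolutionary games,'' arXiv:2611.23223, 2026.
\bibitem{gf} T. Galla and J. D. Farmer, ``Complex dynamics in learning complicated games,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 110, 2013.
\bibitem{sfg} J. B. T. Sanders, J. D. Farmer, and T. Galla, ``The prevalence of chaotic dynamics in games with many players,'' \emph{Sci. Rep.}, vol. 8, 2018.
\bibitem{cg} D. Chan and T. Galla, ``Complex dynamics in the Sherrington--Kirkpatrick game,'' arXiv:2607.02422, 2026.
\bibitem{pb} T. Arnoulx de Pirey and G. Bunin, ``Aging by near-extinctions in many-variable interacting populations,'' \emph{Phys. Rev. Lett.}, vol. 130, 2023; arXiv:2206.15229.
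\bibitem{scs} H. Sompolinsky, A. Crisanti, and H. J. Sommers, ``Chaos in random neural networks,'' \emph{Phys. Rev. Lett.}, vol. 61, 1988.
\bibitem{cs} A. Crisanti and H. Sompolinsky, ``Path integral approach to random neural networks,'' \emph{Phys. Rev. E}, vol. 98, 2018.
\bibitem{bg} G. Ben Arous and A. Guionnet, ``Large deviations for Langevin spin glass dynamics,'' \emph{Probab. Theory Relat. Fields}, vol. 102, 1995.
\bibitem{bdg} G. Ben Arous, A. Dembo, and A. Guionnet, ``Aging of spherical spin glasses,'' \emph{Probab. Theory Relat. Fields}, vol. 120, 2001.
\bibitem{ab} A. Auffinger and R. Biswas, ``Langevin dynamics of non-reciprocally coupled spherical spin glasses,'' arXiv:2610.38230, 2026.
\bibitem{cp} Y. K. Cheung and G. Piliouras, ``Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games,'' in \emph{Proc. COLT}, 2019.
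\bibitem{cn} F. Comets and J. Neveu, ``The Sherrington--Kirkpatrick model of spin glasses and stochastic calculus: The high temperature case,'' \emph{Commun. Math. Phys.}, vol. 166, 1995.
\bibitem{als} E. Abbe, S. Li, and A. Sly, ``Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron,'' in \emph{Proc. FOCS}, 2021.
\bibitem{bolt} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol. 325, 2014.
\bibitem{aldous} D. J. Aldous and A. Bandyopadhyay, ``A survey of max-type recursive distributional equations,'' \emph{Ann. Appl. Probab.}, vol. 15, 2005.
\bibitem{ams} A. El Alaoui, A. Montanari, and M. Sellke, ``Optimization of mean-field spin glasses,'' \emph{Ann. Probab.}, vol. 49, 2021.
\bibitem{afm} Y. Ahmadian, F. Fumarola, and K. D. Miller, ``Properties of networks with partially structured and partially random connectivity,'' \emph{Phys. Rev. E}, vol. 91, 2015.
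\end{thebibliography}

\end{document}
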